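# Wavelength Selection in Contrastive Learning: Monochromatic Spectral Filtering and Hexagonal Crystallization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models of self-supervised learning predict a low-pass filter: the learned features are the smoothest eigenfunctions of the augmentation Laplacian. We show that the InfoNCE loss of SimCLR obeys a different law. Let the data be uniform on an arbitrary closed Riemannian manifold of dimension $d$, let positive pairs be generated by diffusion for time $t$, and let the temperature satisfy $t\ll\tau\ll1$.

First, the spectrum of every optimal encoder of unrestricted width concentrates on one explicit Laplacian frequency. Once $1/\tau$ exceeds the mutual information $I$ of a positive pair by a constant factor, this frequency is $d\tau/(2t)$ and the optimal loss is
$$-I+\Big(\frac{d^3}{16(d+2)}+o(1)\Big)\tau^2 .$$

Second, in the latter regime we determine the local geometry. At the scale of one wavelength, every optimal encoder approaches an isometric minimal immersion of $\mathbb R^d$ into the sphere that bends equally in all directions.

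Third, narrow encoders crystallize. On any flat two-dimensional torus, with $\tau=t^a$ and $2/3<a<1$, six output dimensions are necessary and sufficient to reach the optimal loss. Every optimal six-dimensional encoder is locally the hexagonal grid code. No periodicity, equivariance, nonnegativity or isometry is assumed.

## 1. Introduction

A self-supervised objective receives a notion of similarity and returns a representation. Describing this map is a basic problem of representation learning, and the usual answer is spectral. The spectral contrastive loss returns the smoothest eigenfunctions of the augmentation graph [5], and several other objectives have been related to spectral embeddings [6].

Li and Huang [1] express this answer as a balance of forces on the feature kernel. In their model, Laplacian smoothing competes with a log-determinant repulsion, and the weight of each eigenfunction decreases with its frequency. They use this law to explain why self-supervised features transfer. They also point out that their objective is stylized and is not derived from SimCLR. This leaves open the spectral law of the loss that SimCLR uses, which is InfoNCE with cosine similarity [2, 3].

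Earlier analyses of InfoNCE do not supply that law. The population loss splits into alignment and uniformity [4], or into a Laplacian quadratic form and a repulsion [7]. It is also a cross-entropy between the augmentation kernel and a Gibbs kernel [8, 10]. When the two kernels can be matched exactly, the minimizers are understood [8, 9]. We study a regime in which the match is impossible, and the residual mismatch selects the representation. We examine it at two levels.

**1. The global spectrum.** We write the loss as a constant plus three nonnegative terms. One of them penalizes every frequency except one. We then construct encoders that make all three terms negligible.

**2. The local pattern.** We magnify a near-optimal encoder to the scale of one wavelength. The same decomposition gives differential equations for the limit. In dimension two they can be solved completely.

The second level connects InfoNCE with grid cells. Hexagonal patterns have been explained by center-surround targets together with nonnegativity [11], and observed under a self-supervised loss with a separate isometry term [12]. The closest work is that of Xu et al. [13]. They postulate local isometry and show, among flat-torus codes, that the hexagonal one is favored by its isotropy at fourth order. That mechanism reappears here. We derive the isometry, the wavelength and the plane-wave form from InfoNCE alone, and we optimize over all measurable encoders.

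**Contributions.**

- **Monochromatic spectral law (Theorem 3).** On every closed manifold, throughout $t\ll\tau\ll1$, the optimal spectrum concentrates at an explicit frequency. No low-pass filter is asymptotically optimal.
- **Optimal loss (Theorem 5).** We find the sharp gap between InfoNCE and mutual information. Any width much larger than $\log(1/t)$ attains it.
- **Local geometry (Theorem 6).** Encoders that attain this gap are locally isometric, minimal and isotropic.
- **Hexagonal crystallization (Theorem 9).** On flat two-dimensional tori, optimal encoders of width six or seven are locally hexagonal. Smaller widths have a strictly larger gap.

**Assumptions and scope.**

(i) **Free features.** As in [1], the architecture places no restriction on the encoder. We study minimizers and near-minimizers, not training trajectories.

(ii) **Population loss.** There are infinitely many negative samples.

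(iii) **Diffusive augmentations.** The data are uniform for a Riemannian metric, and positive pairs follow its heat kernel.

(iv) **Asymptotic statements.** The manifold is fixed while $\tau$ and $t/\tau$ tend to zero.

## 2. Model and Scaling Regime

### 2.1 Intuition: Why One Frequency Wins

This subsection is heuristic and is not used in the proofs. Consider an isotropic superposition of plane waves with unit total power and a distribution of Laplacian frequencies $\nu$. At a short distance $r$, its kernel is
$$K\approx 1-\frac{\mathbb E[\nu]}{2d}\,r^2+\frac{\mathbb E[\nu^2]}{8d(d+2)}\,r^4 .$$
InfoNCE asks that $e^{K/\tau}$ be proportional to the augmentation kernel $e^{-r^2/4t}$. Matching the quadratic terms gives $\mathbb E[\nu]=d\tau/(2t)$. The quartic term is pure error. With the mean of $\nu$ fixed, this error is smallest when $\nu$ has no variance.

### 2.2 Mathematical Formulation

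Let $(M,g)$ be a closed connected smooth Riemannian manifold of dimension $d$ and volume one. Write $r=r(x,y)$ for the distance and $L=-\Delta$ for the Laplacian. Let $\phi_i$ be its orthonormal eigenfunctions, with eigenvalues $0=\nu_0<\nu_1\le\cdots$, which we call frequencies.

A positive pair has density $p_t(x,y)$, the kernel of $e^{-tL}$. Equivalently, two views are obtained by diffusing a uniform sample independently for time $t/2$. Their mutual information is $I=\iint p_t\log p_t=\frac d2\log(1/t)+O(1)$.

For $m\le\infty$, let $\mathcal F_m$ be the set of measurable maps $f:M\to\mathbb R^m$ with $|f|=1$. Here $\mathbb R^\infty=\ell^2$, and $\mathcal F_m\subset\mathcal F_\infty$. Put $K(x,y)=\langle f(x),f(y)\rangle$ and $\beta=1/\tau$. The **population InfoNCE loss** [4] is
$$\mathcal L(f)=-\beta\iint K\,p_t+\int\log\Big(\int e^{\beta K(x,y)}\,dy\Big)dx. \tag{1}$$

The **spectrum** of $f$ is the probability measure
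$$\mu_f=\sum_i k_i\,\delta_{\nu_i},\qquad k_i=\Big|\int f\phi_i\Big|^2 .$$
If $K$ is diagonal in the basis $(\phi_i)$, the $k_i$ are its eigenvalues. We do not assume this. In all cases,
$$\iint K\,p_u=\int e^{-u\nu}\,d\mu_f(\nu)\qquad(u>0). \tag{2}$$

All limits are taken along an arbitrary sequence of parameters with
$$\beta\to\infty,\qquad \beta t\to0. \tag{3}$$
We call the sequence **resolved** if also $\beta\ge(1+\epsilon_0)\frac d2\log(1/t)$ for a fixed $\epsilon_0>0$. Inequalities are asserted far enough along the sequence. The positive constants $c,C$ depend only on $M$ and $\epsilon_0$, unless a subscript indicates otherwise.

Define $\theta\in(0,1)$, the **selected frequency** $\nu_*$, and the energy scale $\Gamma$ by
$$\theta^{1+d/2}=(1-\theta)\,e^{\beta}(4\pi t)^{d/2},\qquad \nu_*=\frac{d\tau}{2t}\,\theta,\qquad \Gamma=\tau\theta(1-\theta+\tau). \tag{4}$$
In the resolved regime, $1-\theta$ is exponentially small in $\beta$. Hence $\nu_*\sim d\tau/(2t)$ and $\Gamma\sim\tau^2$.

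We use three classical results.

- **Heat kernel expansion** [14]. There is $r_0>0$ such that, for every fixed $k$, uniformly in $r\le r_0$ and $u\le1$,
$$p_u=(4\pi u)^{-d/2}e^{-r^2/4u}\big(1+O(r^2+u)\big)+O(u^k).$$
- **Gaussian upper bound** [15]. For $u\le1$, we have $p_u\le Cu^{-d/2}e^{-r^2/5u}$.
- **Nash embedding** [16]. Every closed smooth Riemannian $d$-manifold embeds smoothly and isometrically in a Euclidean space whose dimension depends only on $d$.

## 3. Derivation of the Energy Decomposition

### 3.1 The Trial Kernel

Let $Q_f(x,y)=e^{\beta K(x,y)}/\int e^{\beta K(x,y')}dy'$ be the Gibbs kernel of $f$. Let $R>0$ be continuous with $\int R(x,y)\,dy=1$, and write $\mathrm{KL}(R\|Q_f)=\iint R\log(R/Q_f)$. Expanding the logarithm gives the Gibbs identity
$$\mathcal L(f)=\beta\iint K\,(R-p_t)-\iint R\log R+\mathrm{KL}(R\|Q_f). \tag{5}$$
The choice $R=p_t$ gives the familiar formula for the **excess loss** [8, 10]:
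$$\mathcal E(f):=\mathcal L(f)+I=\mathrm{KL}(p_t\|Q_f).$$

We choose a different $R$, so that the first term of (5) becomes a spectral certificate. This is in the spirit of linear programming bounds for codes [17]. Set
$$\alpha=\frac d2,\qquad \kappa=\frac{\alpha\tau}{2(\alpha+1)},\qquad b=\sqrt{2\kappa},\qquad \lambda_0=\alpha\tau .$$
For $s\ge t$, put
$$\eta=\frac ts,\qquad A=e^{\beta-\kappa\alpha(\alpha+1)}(4\pi s)^\alpha,\qquad \vartheta=\frac A{1+A}.$$
Fix $s>t$ satisfying
$$\eta=\vartheta\,c_*\,e^{-(1-\eta)\lambda_0},\qquad c_*:=\cosh(b\lambda_0)-b\sinh(b\lambda_0). \tag{6}$$
We have $0<1-c_*=O(\tau^2)$. The left side of (6) is therefore larger than the right at $s=t$, and smaller for large $s$. So a solution exists.

These parameters have three properties.

**1. They agree with (4).** Equation (6) gives $\eta\le\vartheta$ and $\eta=\vartheta(1+O(\tau))$. Hence
$$\frac{\vartheta^{1+\alpha}}{1-\vartheta}=e^\beta(4\pi t)^\alpha(1+O(\tau)).$$
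The logarithm of the left side has derivative at least one with respect to $\log\vartheta$, so $\vartheta=\theta(1+O(\tau))$. Thus $\lambda_0/s\sim\nu_*$ and $\Gamma\asymp\tau\vartheta(1-\vartheta+\tau)$.

**2. We have $s=o(\tau)$.** If $A\ge1$, then $s\le3t$. If $A<1$, then $s$ is exponentially small in $\beta$.

**3. In the resolved regime, $s=t(1+O(\tau^2))$.** Indeed, $A\ge e^{c_0\beta}$ for a fixed $c_0\in(0,1)$, and (6) gives $1-\eta\le(1-\vartheta)+(1-c_*)+(1-\eta)\lambda_0$.

Our trial kernel is
$$R=1-\vartheta+\vartheta q,\qquad q=\tfrac12\big(p_{(1+b)s}+p_{(1-b)s}\big).$$
Define
$$S(\lambda)=e^{-\eta\lambda}-\vartheta e^{-\lambda}\cosh(b\lambda),\qquad \mathcal L_0=-\beta S(\lambda_0)-\iint R\log R.$$
Equations (2) and (5) give, for every $f\in\mathcal F_\infty$,
$$\mathcal L(f)-\mathcal L_0=\beta\int\big(S(\lambda_0)-S(s\nu)\big)\,d\mu_f+\beta(1-\vartheta)\Big|\int f\Big|^2+\mathrm{KL}(R\|Q_f). \tag{7}$$

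### 3.2 The Spectral Penalty

**Lemma 1 (Single Well).** *For all $\lambda\ge0$,*
$$c\,\Gamma\min\{1,(\lambda/\lambda_0-1)^2\}\le\beta\big(S(\lambda_0)-S(\lambda)\big)\le C\,\Gamma(\lambda/\lambda_0-1)^2 .$$
*In particular, all three terms on the right of (7) are nonnegative.*

*Proof.* Equation (6) says that $S'(\lambda_0)=0$. Put $a=\vartheta(1-\vartheta+b^2)$, so that $\beta a\lambda_0^2\asymp\Gamma$. We have
$$-S''(\lambda)=\frac\vartheta2\sum_\pm(1\pm b)^2e^{-(1\pm b)\lambda}-\eta^2e^{-\eta\lambda}.$$

**1. Upper bound.** The second derivative of $u\mapsto u^2e^{-u\lambda}$ is bounded for $u\in[\frac12,\frac32]$, uniformly in $\lambda\ge0$. Since $\eta\le\vartheta\le1$ and $\eta=\vartheta(1+O(\tau))$,
$$-S''\le(\vartheta-\eta^2)e^{-\lambda}+C\vartheta b^2\le Ca.$$
Taylor's formula gives the upper bound.

**2. Lower bound on $[0,2\lambda_0]$.** On this interval, (6) gives $\eta^2e^{(1-\eta)\lambda}\le\vartheta^2$. Also
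$$(1+b^2)\cosh(b\lambda)-2b\sinh(b\lambda)\ge1+b^2/2.$$
Therefore $-e^\lambda S''\ge a/2$, and Taylor's formula applies again.

**3. Lower bound beyond $2\lambda_0$.** The function $e^{\eta\lambda}S'(\lambda)$ is a constant plus two exponentials with positive coefficients, so it is convex. It vanishes at $\lambda_0$ and is negative at $2\lambda_0$. After $2\lambda_0$, the function $S$ therefore decreases, and then possibly increases to its limit $0$. Since $S(0)\ge0$, we get $S(\lambda)\le\max\{S(2\lambda_0),S(0)\}$. Step 2 bounds both values. ∎

### 3.3 Expansions Near the Diagonal

Define
$$h^2=\frac{2\beta s}{1+\alpha\tau},\qquad \xi=\frac{r^2}{4s},\qquad G=(4\pi s)^{-\alpha}e^{-\xi},\qquad \ell(\xi)=\xi^2-2(\alpha+1)\xi+\alpha(\alpha+1).$$
Then $h\to0$ and $h^2\nu_*\to d$, so $h$ is the scale of one wavelength. For a fixed $T\ge8$, the **near region** is $\mathcal N=\{(x,y):\xi\le T\log\beta\}$.

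On $\mathcal N$ we have $e^{-2\xi}\ge s^{2T}$, so the additive error in the heat kernel expansion can be absorbed. The relative error is $O(s(1+\xi))$. Since $s^2\partial_s^2G=\ell(\xi)G$, a Taylor expansion in $b$ gives
$$\log q=\log G+\kappa\ell(\xi)+o(\tau)(1+\xi)\quad\text{on }\mathcal N. \tag{8}$$
The Gaussian upper bound gives
$$\sup_x\int_{\mathcal N^c}q\,dy\le C\beta^{-T/2}. \tag{9}$$
In the resolved regime, (9) also holds for $p_t$, and $\log p_t=\log G+o(\tau)(1+\xi)$ on $\mathcal N$.

For $\delta\in(0,1)$, call a family of smooth encoders $f_h$ **$\delta$-regular** if the image $\mathbf x(u)$ of every unit-speed geodesic satisfies
$$h|\mathbf x'|=1,\qquad \Big|h^4|\mathbf x''|^2-\frac{3d}{d+2}\Big|\le\delta,\qquad h^3|\mathbf x'''|\le B,$$
with $B$ independent of $h$. For such a curve,
$$|\mathbf x(r)-\mathbf x(0)|^2=\frac{r^2}{h^2}-\frac12\int_0^r\!\!\int_0^r|\mathbf x'(u)-\mathbf x'(u')|^2\,du\,du' .$$
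Hence, for $r\le h$, the kernel of $f_h$ is
$$K_h=1-\frac{r^2}{2h^2}+\frac{r^4}{24}|\mathbf x''(0)|^2+O_B(r^5/h^5).$$
Substituting $r^2/h^2=2\tau\xi(1+\alpha\tau)$ yields
$$\beta K_h=\log(AG)+\kappa\ell(\xi)+\big(O(\delta)+o(1)\big)\tau(1+\xi)^2\quad\text{on }\mathcal N. \tag{10}$$
Here and below, the constants in $O(\delta)$ do not depend on $B$ or $T$. The $o(1)$ terms are taken with $\delta,B,T$ fixed.

The terms of order $\tau$ in (8) and (10) agree. This is the reason for our choice of $R$.

## 4. Spectral Analysis and Wavelength Selection

### 4.1 Trial Encoders

We need encoders that are nearly monochromatic, are exactly isometric after scaling, and keep distant points apart. Appendix A constructs them.

**Lemma 2 (Trial Encoders).** *Fix $\delta\in(0,1)$ and $\rho\in[0,1)$. There are a constant $B$ and, for all small $h$, a $\delta$-regular family $f_h\in\mathcal F_\infty$ such that*
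$$|(h^2L-d)f_h|\le\delta,\qquad |K_h|\le\max\{\rho,\,e^{-r^2/(Bh^2)}\}.$$
*If $\rho>0$, the width of $f_h$ can be taken at most $B\log(1/h)$.*

### 4.2 The Monochromatic Law

**Theorem 3 (Monochromatic Spectral Law).** *Under (3), we have $\inf_{\mathcal F_\infty}\mathcal L=\mathcal L_0+o(\Gamma)$. Uniformly over $f\in\mathcal F_\infty$,*
$$\int\min\Big\{1,\Big(\frac\nu{\nu_*}-1\Big)^2\Big\}\,d\mu_f(\nu)\le C\,\frac{\mathcal L(f)-\inf_{\mathcal F_\infty}\mathcal L}{\Gamma}+o(1). \tag{11}$$
*In particular, if $\mathcal L(f)\le\inf_{\mathcal F_\infty}\mathcal L+o(\Gamma)$, then $\mu_f\big([(1-\epsilon)\nu_*,(1+\epsilon)\nu_*]\big)\to1$ for every $\epsilon>0$.*

*Proof.* We bound the three terms of (7) for the encoder of Lemma 2 with $\rho=0$. Note that
$$\iint|K_h|\le C_Bh^d\le C_B\,\beta^\alpha e^{-\beta}A. \tag{12}$$

**1. The spectral term.** By Lemma 1, it is at most $C\Gamma\|(sL/\lambda_0-1)f_h\|_{L^2}^2$. Since $s/\lambda_0\sim h^2/d$, this is at most $(C\delta^2+o(1))\Gamma$.

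**2. The mean term.** We have $|\int f_h|^2=\iint K_h$ and $(1-\vartheta)A=\vartheta$. By (12), this term is at most $C_B\beta^{1+\alpha}e^{-\beta}\vartheta=o(\Gamma)$.

**3. The entropy term.** Put $U=1+Aq$ and $V=e^{\beta K_h}$. Applying $\log z\le z-1$ to the ratio of their normalizing constants gives
$$\mathrm{KL}(R\|Q_{f_h})\le\frac1{1+A}\iint\Big(U\log\frac UV-U+V\Big).$$

On $\mathcal N$ we have $Aq\ge ce^\beta\beta^{-T}$, so $\log U=\log(Aq)+o(\tau)$. By (8) and (10),
$$|\log(U/V)|\le(C\delta+o(1))\tau(1+\xi)^2,$$
which tends to zero uniformly on $\mathcal N$. The integrand is therefore at most $2AG\log^2(U/V)$. Its integral over $\mathcal N$ is at most $(C\delta^2+o(1))A\tau^2$.

Off $\mathcal N$ we use $\log U\le\min\{U-1,2\beta\}$ to obtain
$$U\log\frac UV-U+V\le3\beta Aq+\beta^2|K_h|e^{\beta|K_h|}.$$
There $r^2/h^2\ge2T\tau\log\beta$, so $e^{\beta|K_h|}\le e^\beta\beta^{-T/B}$. By (9) and (12), the integral over $\mathcal N^c$ is at most
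$$C_BA\big(\beta^{1-T/2}+\beta^{2+\alpha-T/B}\big).$$
For a large fixed $T$, this is $o(A\tau^2)$. Since $\vartheta\tau^2\le C\Gamma$, the entropy term is at most $(C\delta^2+o(1))\Gamma$.

**4. Conclusion.** We have shown that
$$\mathcal L_0\le\inf_{\mathcal F_\infty}\mathcal L\le\mathcal L(f_h)\le\mathcal L_0+(C\delta^2+o(1))\Gamma. \tag{13}$$
As $\delta$ is arbitrary, the first claim follows. For a general $f$, keep only the first term of (7). Lemma 1 and $\lambda_0/s\sim\nu_*$ then give (11). ∎

**Physical Interpretation.** Near $\nu_*$, the spectral term is comparable to $\Gamma\|(L/\nu_*-1)f\|^2$. This is the quadratic part of the Swift–Hohenberg energy of pattern formation [18]. Although the augmentation operator $e^{-tL}$ favors smooth functions, the loss penalizes frequencies below $\nu_*$ as well as above it.

The theorem excludes every low-pass law. If $k_1\ge k_2\ge\cdots$, Weyl's law gives
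$$\mu_f((0,\nu_*/2])\ge(2^{-d}-o(1))\,\mu_f((0,2\nu_*]).$$
The left side of (11) is then bounded away from zero, so $f$ is suboptimal by at least $c\Gamma$.

### 4.3 The Optimal Loss

For the rest of the paper the sequence is resolved, so $h^2\sim2t/\tau$. Put
$$c_d=\frac{d^3}{16(d+2)}.$$

**Lemma 4 (Cost of a Regular Encoder).** *Let $f_h$ be $\delta$-regular. Suppose that, for some fixed $T\ge8$,*
$$\sup_x\int_{\mathcal N^c}e^{\beta K_h}\,dy=o(A\tau^2). \tag{14}$$
*Then $\mathcal E(f_h)=(c_d+O(\delta)+o(1))\tau^2$.*

*Proof.* Fix $x$ and put $w=\beta K_h-\log(Ap_t)$. The contribution of $x$ to $\mathcal E(f_h)$ is
$$\log\int e^wp_t\,dy-\int wp_t\,dy.$$

We have $0\le\log A\le\beta$ and $p_t\le Ce^\beta$. Treating the case $p_t<e^{-\beta}$ separately gives $|w|p_t\le C\beta(p_t+e^{-\beta})$. By (9) and (14), the integrals of $p_t$, $|w|p_t$ and $e^wp_t$ over $\mathcal N^c$ are all $o(\tau^2)$.

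On $\mathcal N$, equation (10) gives
$$w=\kappa\ell(\xi)+(O(\delta)+o(1))\tau(1+\xi)^2.$$
Expanding the exponential and the logarithm, the contribution of $x$ is $\frac12\operatorname{Var}_{p_t(x,\cdot)}(w\mathbf 1_{\mathcal N})+o(\tau^2)$.

Under $p_t(x,\cdot)$, the variable $\xi$ converges with all moments to a Gamma variable of shape $\alpha$ and scale one, uniformly in $x$. For that variable, $\operatorname{Var}\ell(\xi)=2\alpha(\alpha+1)$. Finally, $\kappa^2\alpha(\alpha+1)=c_d\tau^2$. ∎

Call a sequence of encoders **efficient** if $\mathcal E(f)=(c_d+o(1))\tau^2$.

**Theorem 5 (Sharp Information Gap).** *In the resolved regime, every encoder satisfies $\mathcal E(f)\ge(c_d-o(1))\tau^2$. If $m=\infty$, or if $m/\log(1/t)\to\infty$, then*
$$\inf_{\mathcal F_m}\mathcal L=-I+(c_d+o(1))\,\tau^2 .$$
*For every efficient sequence, of any width, $\mu_f$ concentrates at $d\tau/(2t)$ and*
$$\mathrm{KL}(R\|Q_f)=o(\tau^2). \tag{15}$$

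*Proof.* Take the encoders of Lemma 2 with $\rho\in\{0,c_0/2\}$. Outside a ball of radius $C_Bh$ we have $|K_h|\le c_0/2$. Therefore
$$\int_{\mathcal N^c}e^{\beta K_h}dy\le e^{c_0\beta/2}+C_Bh^de^\beta\beta^{-T/B}.$$
Since $A\ge e^{c_0\beta}$, condition (14) holds for large $T$.

For $\rho=0$, combine Lemma 4 with (13) and let $\delta\to0$. This gives $\mathcal L_0=-I+(c_d+o(1))\tau^2$, and hence the lower bound. For $\rho=c_0/2$, Lemma 4 gives the upper bound at width at most $B\log(1/t)$.

An efficient sequence has $\mathcal L(f)-\mathcal L_0=o(\tau^2)$. The last claims follow from (7) and (11). ∎

## 5. Local Geometry of Optimal Encoders

The spectral term of (7) fixes the wavelength. The entropy term also controls how the encoder bends in each direction. In this section we display the sequence index $n$.

**Theorem 6 (Local Structure).** *Fix $m\le\infty$, and let $f_n\in\mathcal F_m$ be efficient. There are sets $M_n\subset M$, with volume tending to one, that have the following property. Choose any $x_n\in M_n$ and identify $T_{x_n}M$ isometrically with $\mathbb R^d$. Every subsequence has a further subsequence along which, for suitable orthogonal maps $O_n$,*
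$$O_nf_n(\exp_{x_n}(hz))\longrightarrow F(z)\quad\text{in }L^2_{\rm loc}(\mathbb R^d;\mathbb R^m).$$
*The limit is smooth and satisfies, at every point and for every unit vector $v$,*
$$|F|=1,\qquad -\Delta F=d\cdot F,\qquad |\partial_vF|=1,\qquad |\partial_v^2F|^2=\frac{3d}{d+2}. \tag{16}$$

*Proof.*

**1. Good points.** Let $f_n^\flat$ be the projection of $f_n$ onto the frequencies with $|h^2\nu-d|\le\epsilon_n$. By Theorem 5, we can choose $\epsilon_n\to0$ so that $\|f_n-f_n^\flat\|_{L^2}\to0$.

Pinsker's inequality and (15) give
$$\iint R\,|\log(Q_{f_n}/R)|\le\mathrm{KL}(R\|Q_{f_n})+2\iint(Q_{f_n}-R)_+=o(\tau).$$
Hence the function
$$e_n(x)=|f_n-f_n^\flat|^2+|(h^2L-d)f_n^\flat|^2+\beta\int R\,|\log(Q_{f_n}/R)|\,dy$$
tends to zero in $L^1(M)$. By Fubini's theorem and Markov's inequality, there are radii $\varrho_n\to\infty$ and sets $M_n$ of volume tending to one such that
$$\sup_{x\in M_n}h^{-d}\int_{B(x,\varrho_nh)}e_n\to0. \tag{17}$$

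**2. Compactness.** Put $X_n(z)=\exp_{x_n}(hz)$, $F_n=f_n\circ X_n$ and $F_n^\flat=f_n^\flat\circ X_n$. In these coordinates, $h^2L$ becomes an operator $L_n$ whose coefficients converge smoothly on compact sets to those of $-\Delta$.

By (17), both $F_n-F_n^\flat$ and $(L_n-d)F_n^\flat$ tend to zero in $L^2_{\rm loc}$. Since $|F_n|=1$, Caccioppoli's inequality bounds $F_n^\flat$ in $H^1_{\rm loc}$.

Enumerate the dyadic cubes of $\mathbb R^d$. By Gram–Schmidt, choose $O_n$ so that, for $j\le n$, the average of $O_nF_n^\flat$ on the $j$-th cube lies in the span of the first $\min(j,m)$ coordinate vectors. Along a diagonal subsequence, every such average converges. Poincaré's inequality on small cubes then shows that $O_nF_n^\flat$ is Cauchy in $L^2_{\rm loc}$. We absorb $O_n$ into $f_n$.

The limit satisfies $|F|=1$ and $-\Delta F=d\cdot F$ weakly. The mean value property for this equation gives $F=F*\chi$ for a radial $\chi\in C_c^\infty$. Iterating, we see that $F$ is smooth and that its derivatives of order $k$ are bounded by $C^k$.

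**3. Upper bounds on derivatives.** For $r\le3\sqrt s$, we have $R\asymp s^{-\alpha}$. Equation (8) gives
$$\beta K(x,y)=a_n(x)-\xi+\kappa\ell(\xi)+\log(Q_{f_n}/R)+o(\tau), \tag{18}$$
where $a_n$ depends only on $x$.

Let $\psi$ be a smooth probability density supported in the unit ball. Put $\gamma=\sqrt s/h$, so that $\gamma^2\sim\tau/2$, and define $\widetilde F_n(z)=\int F_n(z-\gamma u)\psi(u)\,du$. Then $\widetilde F_n\to F$ in $L^2_{\rm loc}$. For $j=1,2$,
$$\gamma^{2j}|\partial_v^j\widetilde F_n(z)|^2=\iint K\big(X_n(z-\gamma u),X_n(z-\gamma u')\big)\,\partial_v^j\psi(u)\,\partial_v^j\psi(u')\,du\,du'.$$

Multiply by $\beta$ and insert (18). The term $a_n$ disappears because $\int\partial_v^j\psi=0$. By (17), the term $\log(Q_{f_n}/R)$ contributes $o(\tau)$ in $L^1_{\rm loc}(dz)$. In the remaining terms, $\xi\to|u-u'|^2/4$ uniformly for bounded $z$.

For $j=1$, the term $-\xi$ contributes $\frac12+o(1)$, and the other terms vanish in the limit.

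For $j=2$, integration by parts puts four derivatives on $\xi$. The squared distance is smooth near the diagonal, so these derivatives are $O(s)=o(\tau)$. The term $\kappa\ell(\xi)$ contributes $\frac32\kappa+o(\tau)$, because $\partial_v^4(|u|^4/16)=\frac32$.

Therefore, in $L^1_{\rm loc}$,
$$|\partial_v\widetilde F_n|^2\to1,\qquad |\partial_v^2\widetilde F_n|^2\to6\beta\kappa=\frac{3d}{d+2}.$$
Weak lower semicontinuity on every ball gives $|\partial_vF|^2\le1$ and $|\partial_v^2F|^2\le3d/(d+2)$ everywhere.

**4. Equality.** From $\Delta|F|^2=0$ we obtain $|\nabla F|^2=d$. From $\Delta|\nabla F|^2=0$ we then obtain $|\nabla^2F|^2=d^2$. The averages of $|\partial_vF|^2$ and $|\partial_v^2F|^2$ over unit vectors $v$ are thus
$$\frac{|\nabla F|^2}d=1,\qquad \frac{|\Delta F|^2+2|\nabla^2F|^2}{d(d+2)}=\frac{3d}{d+2}.$$
They equal the upper bounds of Step 3, so equality holds in every direction. ∎

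**Physical Interpretation.** The first three equations of (16) say that $F$ is an isometric minimal immersion into the sphere. The last says that all straight lines are bent by the same amount. At low temperature, the encoder must fit a greatly magnified copy of $M$ into the unit sphere. InfoNCE makes it distribute the necessary bending evenly.

## 6. Hexagonal Crystallization

### 6.1 Rigidity in the Plane

Let $d=2$, so that $c_d=1/8$. A **hexagonal code** is a map
$$F(z)=\frac1{\sqrt3}\,O\,\big(\cos(\omega_j\cdot z),\ \sin(\omega_j\cdot z)\big)_{j=1,2,3},$$
where the $\omega_j$ have length $\sqrt2$ and mutual angles $120^\circ$, and $O:\mathbb R^6\to\mathbb R^m$ is a linear isometry.

The plane-wave description of flat minimal surfaces in spheres is due to Kenmotsu [19] and Bryant [20]. We include a short proof of the version we need.

**Proposition 7 (Planar Patterns).** *Let $F:\mathbb R^2\to\mathbb R^m$ satisfy (16). Then*
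$$\langle F(z),F(z')\rangle=\int e^{i\omega\cdot(z-z')}\,d\sigma(\omega),$$
*where $\sigma$ is a symmetric probability measure on the circle $|\omega|=\sqrt2$ whose second and fourth Fourier coefficients vanish. Moreover, $m\ge6$. If $m\le7$, then $F$ is a hexagonal code.*

*Proof.*

**1. Translation invariance.** Put $D_\pm=(\partial_1\pm i\partial_2)/(i\sqrt2)$, so that $D_+D_-F=F$. For $j\ge0$, define $F^{(\pm j)}=D_\pm^jF$. Then $D_\pm F^{(j)}=F^{(j\pm1)}$ for all $j\in\mathbb Z$.

Let $a_{jk}$ be the complex bilinear product of $F^{(j)}$ and $F^{(k)}$. The derivative bounds in Step 2 of Theorem 6 apply to $F$, so each $a_{jk}$ is bounded. Also
$$D_+a_{jj}=2a_{j+1,j}=D_-a_{j+1,j+1}.$$
If one of $a_{jj}$ and $a_{j+1,j+1}$ is constant, the other is holomorphic or antiholomorphic, and is constant by Liouville's theorem. Since $a_{00}=1$, all $a_{jj}$ are constant and all $a_{j+1,j}$ vanish. The identity $a_{j+1,k}=D_+a_{jk}-a_{j,k+1}$ then shows, by induction on $|j-k|$, that every $a_{jk}$ is constant.

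Thus $F$ has a constant inner product with each of its partial derivatives. Its Taylor series converges everywhere, so $\langle F(z),F(z')\rangle$ depends only on $z-z'$.

**2. The measure.** Bochner's theorem gives a symmetric probability measure $\sigma$. The equation $-\Delta F=2F$ places its support on the circle. The quantity $|\partial_v^2F|^2=\int(\omega\cdot v)^4d\sigma$ does not depend on $v$, so the second and fourth Fourier coefficients vanish.

**3. Small width.** The rank of the kernel is $\dim L^2(\sigma)$. If $m\le7$, the support therefore consists of at most three antipodal pairs. Let $w_j$ be their masses and $\varphi_j$ their angles, and put $\zeta_j=e^{2i\varphi_j}$.

By Step 2, the functions $1,\zeta,\zeta^2$ are orthonormal for the weights $w_j$. So there are exactly three pairs, and $m\ge6$. The matrix $(\sqrt{w_j}\,\zeta_j^l)$, with $1\le j\le3$ and $0\le l\le2$, is unitary. Its rows have norm one, so $w_j=1/3$. Its rows are orthogonal, so $\zeta_j/\zeta_k$ is a primitive cube root of unity for $j\ne k$.

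Hence $\sigma$ is uniform on a regular hexagon. The kernel determines $F$ up to a linear isometry. ∎

### 6.2 The Crystallization Theorem

It remains to show that width six can be efficient. The exact hexagonal code fails, because it is periodic and identifies distant points. Appendix B perturbs it so that it separates those points and remains exactly isometric.

**Lemma 8 (Six-Dimensional Trial Encoders).** *Let $M$ be a flat two-dimensional torus, and fix $\delta\in(0,1)$. For all small $h$, there is a $\delta$-regular family $f_h\in\mathcal F_6$ with*
$$1-K_h\ge c\min\{r^2/h^2,\ h^4\}.$$

**Theorem 9 (Hexagonal Crystallization).** *Let $M$ be any flat two-dimensional torus of area one. Assume (3) and*
$$\beta^3t^2/\log\beta\to\infty .$$
*For example, take $\tau=t^a$ with $2/3<a<1$.*

1. *If $m\ge6$, then $\inf_{\mathcal F_m}\mathcal E\sim\tau^2/8$. If $m\le5$, then $\liminf\,\tau^{-2}\inf_{\mathcal F_m}\mathcal E>1/8$.*
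2. *Let $m\in\{6,7\}$, and let $f\in\mathcal F_m$ satisfy $\mathcal L(f)\le\inf_{\mathcal F_m}\mathcal L+o(\tau^2)$. Then, for every fixed $\varrho>0$,*
$$\int_M\ \min_{F\text{ hexagonal}}\ \int_{|z|\le\varrho}|f(x+hz)-F(z)|^2\,dz\,dx\longrightarrow0.$$

*Proof.* The hypotheses imply that the sequence is resolved and that $t\ge\beta^{-3/2}$.

**1. Width six suffices.** Take the encoders of Lemma 8. Off $\mathcal N$, we have $\beta r^2/h^2\ge2T\log\beta$. We also have $\beta h^4/\log\beta\to\infty$. Hence $e^{\beta K_h}\le e^\beta\beta^{-cT}$ off $\mathcal N$.

Since $A\ge ce^\beta\beta^{-3/2}$, condition (14) holds for large $T$. Apply Lemma 4 and let $\delta\to0$. Theorem 5 supplies the matching lower bound.

**2. Width five does not suffice.** Otherwise there would be an efficient subsequence in $\mathcal F_5$. Theorem 6 would give a solution of (16) in $\mathbb R^5$, contradicting Proposition 7.

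**3. Crystallization.** By Step 1, the encoders in part 2 are efficient. By Theorem 6 and Proposition 7, every limit taken at points of $M_n$ is hexagonal. The minimum inside the integral therefore tends to zero uniformly on $M_n$. It is bounded everywhere, and the volume of $M\setminus M_n$ tends to zero. ∎

**Physical Interpretation.** Around a typical point, the learned similarity is approximately
$$K(x,y)\approx\frac13\sum_{j=1}^3\cos\frac{\omega_j\cdot(x-y)}h .$$
The peaks of this pattern form a triangular lattice with spacing asymptotic to $4\pi\sqrt{t/(3\tau)}$. The shape of the torus plays no role, so a square torus also produces hexagons. The theorem allows the orientation of the lattice to vary from place to place.

## 7. Conclusion: Contrastive Learning as Pattern Formation

The following table compares our results with the model of [1].

| Objective and regime | Spectrum | Structure |
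|---|---|---|
| Log-determinant model [1] | Decreasing in $\nu$ | Low-pass filter |
| InfoNCE under (3), $I-\beta\to\infty$ | Concentrated at $\nu_*\asymp\tau(e^\beta/t)^{2/(d+2)}$ | One wavelength |
| InfoNCE, resolved | Concentrated at $\nu_*\sim d\tau/(2t)$ | Isometric, minimal, isotropic |
| InfoNCE as in Theorem 9, $m=6,7$ | Concentrated at $\nu_*\sim\tau/t$ | Hexagonal grid |

**1. Temperature selects a frequency.** At low temperature, the smooth modes carry a vanishing fraction of the feature energy. Their weight in the stylized model of [1] does not carry over to InfoNCE in this regime.

**2. The kernel and its exponential behave differently.** In the resolved regime, the Gibbs kernel is close to $p_t$, in agreement with [9]. The features that produce it are nevertheless monochromatic.

**3. Scope and validity.** Our conclusions concern encoders within $o(\Gamma)$ of the optimum. We do not show that training reaches this accuracy. On a curved surface, Theorem 6 and Proposition 7 force every efficient encoder of width at most seven to be locally hexagonal, but we prove that such encoders exist only on flat tori.

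**Outlook.** Curved surfaces may require defects in the hexagonal pattern, and their cost is unknown. In dimension three, the vertices of an icosahedron give a solution of (16) of width twelve. We do not know whether InfoNCE selects this quasicrystal. Finite batches and non-diffusive augmentations also remain open.

## Appendix A. Proof of Lemma 2 (Trial Encoders)

The construction combines Nash's spirals [21] with random Fourier features [22]. Local plane waves carry almost all of the metric. A global embedding supplies the remainder and separates distant points.

**1. Splitting the metric.** Fix a small $\epsilon>0$, and write $e$ for the Euclidean metric. Cover $M$ by finitely many charts $\varphi_a$ with
$$(1-2\epsilon)g\le\varphi_a^*e\le(1-\epsilon)g.$$
Choose smooth functions $\chi_a$, compactly supported in these charts, with $\sum_a\chi_a^2=1$. Put
$$g_1=g-\sum_a\chi_a^2\,\varphi_a^*e,\qquad g_2=\sum_a\mathrm d\chi_a\otimes\mathrm d\chi_a.$$
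Then $\epsilon g\le g_1\le2\epsilon g$. Choose $h_0$ so that $g_1-2h_0^2g_2$ is positive definite. Let $W^{(0)}$ and $W^{(1)}$ be Nash embeddings for $g_1$ and $g_1-2h_0^2g_2$. For $h\le h_0$, set
$$W_h=\Big(\sqrt{1-\tfrac{h^2}{2h_0^2}}\;W^{(0)},\ \sqrt{\tfrac{h^2}{2h_0^2}}\;W^{(1)}\Big):M\to\mathbb R^n,$$
where $n\ge2$ depends only on $d$.

We have $W_h^*e=g_1-h^2g_2$. The derivatives of $W_h$ are bounded uniformly in $h$, and $|W_h(x)-W_h(y)|\ge c_\epsilon r$.

**2. The encoder.** Let $\omega$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^n$, and let $\Omega$ be the underlying probability space. Define
$$\Psi_a=\omega\cdot\varphi_a+\zeta\cdot W_h,\qquad f_h=\big(\chi_ae^{i\Psi_a/h}\big)_a\in\bigoplus_aL^2(\Omega;\mathbb C).$$
We regard the target as a real Hilbert space. Then $|f_h|=1$, and the induced metric is exactly
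$$g_2+h^{-2}\Big(\sum_a\chi_a^2\varphi_a^*e+g_1-h^2g_2\Big)=h^{-2}g.$$

**3. Higher derivatives.** Along a geodesic with unit velocity $v$,
$$h^4|\mathbf x''|^2=\sum_a\chi_a^2\,\mathbb E\big[(\partial_v\Psi_a)^4\big]+O_\epsilon(h)=\frac{3d}{d+2}+O(\epsilon)+O_\epsilon(h).$$
Here we used that a coordinate of $\omega$ has fourth moment $3d/(d+2)$. We also used that $\zeta\cdot\partial_vW_h$ is symmetric, with $L^4(\Omega)$ norm $O(\sqrt\epsilon)$. Differentiating once more gives $h^3|\mathbf x'''|=O_\epsilon(1)$.

Similarly,
$$h^2Lf_h=\big(\chi_a|\nabla\Psi_a|^2e^{i\Psi_a/h}\big)_a+O_\epsilon(h),\qquad \big\||\nabla\Psi_a|^2-d\big\|_{L^2(\Omega)}=O(\sqrt\epsilon).$$
Choosing first $\epsilon$ and then $h$ small proves $\delta$-regularity and $|(h^2L-d)f_h|\le\delta$.

**4. Decay.** Put $z=(W_h(x)-W_h(y))/h$. Independence and the Cauchy–Schwarz inequality give
$$|K_h(x,y)|\le|\mathbb E\,e^{i\zeta\cdot z}|=e^{-|z|^2/2}.$$
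This proves the lemma for $\rho=0$.

**5. Finite width.** Let $\rho>0$. By Carathéodory's theorem, we may replace the law of $\omega$ by a finitely supported law on the same sphere, with the same moments up to order four.

Draw $N$ independent uniformly random orthonormal bases of $\mathbb R^n$. Let $\zeta$ be uniform on their vectors multiplied by $\pm\sqrt n$. This law is symmetric and bounded, and its covariance is exactly the identity. Steps 2 and 3 therefore remain valid.

Its characteristic function $J_N$ is $\sqrt n$-Lipschitz and is an average of $N$ independent terms in $[-1,1]$. Their mean $J$ is the characteristic function of the uniform law on the sphere of radius $\sqrt n$. Since $n\ge2$, we have $|J(z)|<1$ for $z\ne0$, and $J(z)\to0$ at infinity.

Apply Hoeffding's inequality on a net of the ball $|z|\le C_\epsilon/h$. For any fixed accuracy, some choice of $N=O(\log(1/h))$ bases makes $J_N$ approximate $J$ to that accuracy on the whole ball. For $|z|\le n^{-1/2}$, the covariance identity also gives $0\le J_N(z)\le1-|z|^2/3$.

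With the accuracy chosen small enough, these facts give
$$|J_N(z)|\le\max\{\rho,e^{-c_\rho|z|^2}\}$$
on the ball. Step 4 then yields the required bound on $K_h$. The target has dimension $O_\epsilon(N)$. ∎

## Appendix B. Proof of Lemma 8 (Six-Dimensional Trial Encoders)

Write $M=\mathbb R^2/\Lambda$. Let $e_1,e_2$ be a basis of the dual lattice $\Lambda^*=\{\omega:\omega\cdot\Lambda\subset2\pi\mathbb Z\}$, and take the first coordinate axis along $e_1$. Fix a small $\epsilon>0$ and define a slightly compressed hexagonal triple,
$$\hat\omega_1=\big(\sqrt2(1-\epsilon),\,0\big),\qquad \hat\omega_{2,3}=\Big(-\frac{1-\epsilon}{\sqrt2},\ \pm\sqrt{\tfrac32}\Big).$$

**1. Wave vectors that generate the dual lattice.** We find generators $\omega_1,\omega_2,\omega_3$ of $\Lambda^*$ with $h\omega_j\to\hat\omega_j$.

Take $\omega_1=Pe_1+e_2$, with the integer $P$ chosen so that $h\omega_1\to\hat\omega_1$. The quotient $\Lambda^*/\mathbb Z\omega_1$ is a copy of $\mathbb Z$ generated by $e_1$. Let $\omega_2$ be a lattice point nearest to $\hat\omega_2/h$. Its image in the quotient is an integer $D$ with $0<|D|=O(h^{-2})$.

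Among any $\lfloor h^{-1/2}\rfloor$ consecutive integers, one is coprime to $D$. Indeed, if $D$ has $k$ distinct prime factors, inclusion–exclusion bounds the number of such integers below by $2^{-k}\lfloor h^{-1/2}\rfloor-2^k$. This is positive, because $2^k=h^{-o(1)}$.

Now take a lattice point nearest to $\hat\omega_3/h$, and add $je_1$ with $0\le j\le h^{-1/2}$ so that its image is coprime to $D$. This defines $\omega_3$.

**2. Separation of phases.** Let $\Pi z=(\omega_j\cdot z)_{j=1}^3$. The image of $\Pi$ is a plane $\mathbf n^\perp$. Here $\mathbf n\in\mathbb Z^3\setminus\{0\}$ consists of the signed $2\times2$ minors of the $\omega_j$ in the basis $e_1,e_2$, so $|\mathbf n|=O(h^{-2})$.

Let $\mathbf k\in\mathbb Z^3$. If $\mathbf n\cdot\mathbf k\ne0$, then
$$|\Pi z-2\pi\mathbf k|\ge2\pi/|\mathbf n|\ge ch^2.$$
If $\mathbf n\cdot\mathbf k=0$, then $2\pi\mathbf k=\Pi z'$ for some $z'\in\mathbb R^2$. Since the $\omega_j$ generate $\Lambda^*$, we have $z'\in\Lambda$. In this case $|\Pi z-2\pi\mathbf k|\ge c|z-z'|/h$. Thus
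$$\operatorname{dist}\big(\Pi(x-y),\,2\pi\mathbb Z^3\big)\ge c\min\{r/h,\ h^2\}. \tag{19}$$

**3. Amplitudes.** Rotate the coordinates by an angle $o(1)$ so that $\omega_1$ lies on the first axis. Write $h\omega_j=(a_j,b_j)$, with $b_1=0$. Solve the linear system
$$\sum_jw_j=1,\qquad \sum_jw_jb_j^2=1,\qquad \sum_jw_ja_jb_j=0 .$$
The limiting system is invertible and has the solution $w_j=1/3$. Hence $w_j\to1/3$.

Equip $\mathbb R^3$ with the inner product that has weights $w_j$. Then $\mathbf b=(b_j)$ is a unit vector orthogonal to $\mathbf a=(a_j)$. The length $l$ of $\mathbf a$ tends to $1-\epsilon$. Let $\mathbf c$ be a unit vector orthogonal to both.

**4. Exact isometry.** We restore the missing length by a corrugation of Kuiper's type [23]. Choose $\chi_0=O(\sqrt\epsilon)$ with
$$\frac1{2\pi}\int_0^{2\pi}\cos(\chi_0\sin u)\,du=l,$$
and put $\chi(u)=\chi_0\sin(a_1u)$. For $x=h(z_1,z_2)$, define
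$$\Theta(x)=z_2\mathbf b+\int_0^{z_1}\Big(\cos\chi(u)\,\frac{\mathbf a}l+\sin\chi(u)\,\mathbf c\Big)du,\qquad f_h(x)=\big(\sqrt{w_j}\,e^{i\Theta_j(x)}\big)_{j=1}^3 .$$

The integrand is periodic with mean $\mathbf a$, and $a_1z_1=\omega_1\cdot x$. Hence
$$\Theta(x)=\Pi x+\Xi(\omega_1\cdot x),$$
where $\Xi$ is $2\pi$-periodic and $\|\Xi\|_{C^3}=O(\sqrt\epsilon)$. In particular, $f_h$ is well defined on $M$. It takes values in the unit sphere of $\mathbb C^3=\mathbb R^6$.

The vectors $\partial_{z_1}\Theta$ and $\partial_{z_2}\Theta$ are orthonormal for the weights $w_j$. So $h|\mathbf x'|=1$ along every unit-speed geodesic. If $v$ is its direction, then
$$h^4|\mathbf x''|^2=\sum_jw_j(h\omega_j\cdot v)^4+O(\sqrt\epsilon)=\frac32+O(\sqrt\epsilon)+o(1),$$
and $h^3|\mathbf x'''|$ is bounded. Thus $f_h$ is $\delta$-regular for small $\epsilon$.

**5. Separation of features.** For small $\epsilon$, the Lipschitz constant of $\Xi$ is at most $1/2$. Therefore (19) also holds for $\Theta(x)-\Theta(y)$, with $c/2$ in place of $c$. Finally,
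$$1-K_h(x,y)=\sum_jw_j\big(1-\cos(\Theta_j(x)-\Theta_j(y))\big)\ge c\min\{r^2/h^2,\ h^4\}.\qquad∎$$
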